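# On Sparse Sampling of Arbitrary Sources over Finite Fields: A Rate–Distortion Formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much information a sparse random matrix over a finite field collects about a signal with an arbitrary distribution. When the mean column weight is large, the answer is a rate–distortion quantity of the source, up to an error that depends on neither the source nor its length. For logarithmic column weights, this gives matching necessary and sufficient conditions for exact recovery. It follows that ultra sparsity, up to translation, is the only feature of a signal model that defeats sparse sampling, and that sparse signals form the hardest signal set of their size.

## I. Introduction

Compressed Sensing (CS) recovers a structured signal from a small number of linear measurements [1], [2]. Over a finite field $\mathbb F_q$, the kind of structure is irrelevant if the sensing matrix is dense: slightly more than $\log_q|\mathcal L|$ uniform random measurements identify a signal from any set $\mathcal L$. Sparse matrices are cheaper to apply, but they are sensitive to the geometry of $\mathcal L$. Seong and Lee [3] compared the two kinds of matrices on $K$-sparse signals. Evaluating a union bound, they observed that sparse matrices do as well as dense ones except when the signal is "ultra" sparse. Signals such as the readings of correlated sensors often have other structure. One may therefore ask which signal models make sparse sampling fail, by how much, and whether any of them is worse than the ultra-sparse one.

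There are several related works. Draper and Malekpour [4] treated dense matrices. Sparse matrices match dense ones for low-rank matrices [5] and for stationary ergodic sources [6] when the entropy is proportional to the length. For arbitrary binary sources, Bogdanov and Guo [7] and Meel and Akshay [8] used collision probabilities to give densities that suffice for hashing in the worst case. The density in [7] is optimal up to a constant factor over a range of parameters. Converse bounds based on the entropy of a single measurement go back to Gallager [9], see also [10]. Sharp thresholds have been obtained for sparse signals with uniform support in several measurement models [11], and for priors that satisfy an overlap condition [12]. For the different problem of recovering a planted set, Lee et al. [13] found variational formulas that are sharp for weakly dense subgraphs and hold up to a constant factor in general. To our knowledge, no formula has been available for a general source when sparse and dense sampling differ.

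In this paper, we give such a formula for the ensemble of [3]. Let $\psi(h)$ be the entropy of one measurement of a vector of weight $h$. We show that, for every random signal $\mathbf x$, the information in $M$ measurements is

$$\min_{\mathbf c}\Big\{I(\mathbf x;\mathbf c)+M\,\mathbb E\,\psi(\|\mathbf x-\mathbf c\|_0)\Big\}+o(M)$$

whenever the mean column weight tends to infinity, however slowly. The minimum is over random vectors $\mathbf c$ jointly distributed with $\mathbf x$. The upper bound is Gallager's argument with side information. The main contribution is the lower bound, which constructs a suitable $\mathbf c$ for an arbitrary source. We then derive conditions for exact recovery, an explicit threshold for homogeneous signal sets, and the extremality of sparse signals.

## II. Compressed Sampling of an Arbitrary Source

The field size $q$ is fixed, logarithms are natural unless a base is shown, and $\|\cdot\|$ denotes the Hamming weight. Let $\mathbf x$ have an arbitrary distribution $\mu$ on a set $\mathcal L\subseteq\mathbb F_q^N$ with $|\mathcal L|\ge2$. We observe $\mathbf A\in\mathbb F_q^{M\times N}$ and

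$$\mathbf y=\mathbf A\mathbf x. \tag{1}$$

As in [3], the entries of $\mathbf A$ are independent of each other and of $\mathbf x$, with

$$\Pr\{A_{ij}=\alpha\}=\begin{cases}1-\gamma&\alpha=0,\\ \gamma/(q-1)&\alpha\ne0.\end{cases} \tag{2}$$

Here $0<\gamma\le\theta:=1-q^{-1}$, and $\gamma=\theta$ is the dense case. The mean column weight is $d:=\gamma M$.

Let $P_e(M)$ be the smallest error probability of a decoder for $\mathbf x$. It is nonincreasing in $M$. If $\mu$ is uniform, the probability that another member of $\mathcal L$ also satisfies (1) lies between $P_e$ and $2P_e$. The model of [3] is the uniform distribution on $\mathcal B_K:=\{\mathbf x:\|\mathbf x\|\le K\}$, for which $P_e\to0$ thus implies successful $L_0$ recovery.

Let $A_i$ be the $i$-th row of $\mathbf A$ and put $\rho:=1-\gamma/\theta$. If $\|\mathbf z\|=h$, then for every nontrivial additive character $\chi$,

$$\mathbb E\,\chi(A_i\mathbf z)=\rho^h,\qquad p_h:=\Pr\{A_i\mathbf z\ne0\}=\theta(1-\rho^h), \tag{3}$$

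where $0^0=1$. The nonzero values are equally likely, so the entropy of $A_i\mathbf z$ is

$$\psi(h):=H_q(p_h),\qquad H_q(p):=H_b(p)+p\ln(q-1),$$

with $H_b$ the binary entropy. The sequence $\psi$ is nondecreasing and concave, and $\psi(0)=0$. We will use

$$\gamma h(1-\gamma h)\le\theta(1-e^{-\gamma h/\theta})\le p_h\le\gamma h,\qquad 0\le\ln q-\psi(h)\le qe^{-2\gamma h}. \tag{4}$$

The last inequality bounds the relative entropy to the uniform distribution by the $\chi^2$-divergence, which is $(q-1)\rho^{2h}$.

A *center* is any random vector $\mathbf c\in\mathbb F_q^N$ jointly distributed with $\mathbf x$. Define

$$\begin{aligned}F_M(\mu)&:=\min_{\mathbf c}\big\{I(\mathbf x;\mathbf c)+M\,\mathbb E\psi(\|\mathbf x-\mathbf c\|)\big\},\\ \Delta_M(\mu)&:=H(\mathbf x)-F_M(\mu)=\max_{\mathbf c}\big\{H(\mathbf x|\mathbf c)-M\,\mathbb E\psi(\|\mathbf x-\mathbf c\|)\big\}.\end{aligned} \tag{5}$$

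Thus $F_M$ is the Lagrangian form of the rate–distortion function of the source for the distortion $\psi(\|\mathbf x-\mathbf c\|)$. The choices $\mathbf c=\mathbf x$ and $\mathbf c=\mathbf 0$ give $F_M\le\min\{H(\mathbf x),M\ln q\}$.

## III. Information in Sparse Random Measurements

In this section, we compare $F_M(\mu)$ with

$$H_\mu:=I(\mathbf x;\mathbf A,\mathbf y)=H(\mathbf y|\mathbf A).$$

Assume $d\ge2$ and put $\delta:=d^{-1/5}$, so that $M\ge\delta^{-5}$ and $1/\gamma=\delta^5M$. The constants in $O(\cdot)$ depend only on $q$ throughout this section.

For the upper bound, take any center, with $(\mathbf x,\mathbf c)$ independent of $\mathbf A$, and let $D:=\|\mathbf x-\mathbf c\|$. Then

$$\begin{aligned}H_\mu&=I(\mathbf c;\mathbf y|\mathbf A)+H(\mathbf y|\mathbf A,\mathbf c)\le I(\mathbf x;\mathbf c)+H(\mathbf A(\mathbf x-\mathbf c))\\&\overset{(a)}{\le}I(\mathbf x;\mathbf c)+M\,\mathbb E\psi(D)+\ln(M+1)+qMe^{-2d}.\end{aligned} \tag{6}$$

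In (*a*) we condition on $\min\{D,M\}$, add the entropies of the $M$ entries, and use (4) when $D\ge M$. Hence $H_\mu\le F_M(\mu)+O(\delta M)$.

For the lower bound, we must construct a center. A natural candidate is an estimate of $\mathbf x$ from $(\mathbf A,\mathbf y)$. Its error, however, depends on $\mathbf A$, so (3) does not apply to it. We will construct a center whose error is almost independent of a typical row and is also spread over many coordinates. This takes four steps.

*First, we remove the signals whose measurements are already saturated.* Let $\Phi:=\mathbf x+\ker\mathbf A$ and $\iota:=-\ln\mu(\Phi)$, so that $\mathbb E\iota=H_\mu$. Put $\bar\iota(\mathbf x):=\mathbb E[\iota|\mathbf x]$. Let $\iota_i$ be defined like $\iota$ with the $i$-th row deleted. Then $\iota-\iota_i$ is minus the logarithm of the conditional probability of $y_i$ given $\mathbf A$ and the other measurements. Since $p\ln^2p\le1$ on $[0,1]$, its second moment is at most $q$.

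The Efron–Stein inequality [14, Thm. 3.1] states that a function $f$ of independent variables satisfies $\operatorname{Var}f\le\sum_i\mathbb E(f-f_i)^2$ whenever $f_i$ does not depend on the $i$-th variable. Applying it to the rows for fixed $\mathbf x$, and averaging over $\mathbf x$, gives

$$\mathbb E(\iota-\bar\iota(\mathbf x))^2\le qM. \tag{7}$$

Let $\mathcal U:=\{\mathbf x:\bar\iota(\mathbf x)<M\ln q-4\delta M\}$ and $w:=\mu(\mathcal U)$. If $w=0$, then $H_\mu\ge F_M(\mu)-4\delta M$ and we are done. Otherwise, let $\nu:=\mu(\cdot|\mathcal U)$. We have

$$\begin{aligned}F_M(\mu)&\le\ln2+wF_M(\nu)+(1-w)M\ln q,\\ H_\mu&\ge wH_\nu+(1-w)(M\ln q-4\delta M).\end{aligned}$$

The first line uses an optimal center for $\nu$ on $\mathcal U$ and the center $\mathbf 0$ elsewhere. The second holds because, for fixed $\mathbf A$, the mean of $\iota$ under $\nu$ is a cross entropy, which is at least the entropy of $\mathbf y$ under $\nu$. Therefore

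$$F_M(\mu)-H_\mu\le w\,(F_M(\nu)-H_\nu)+O(\delta M). \tag{8}$$

For the rest of the derivation, $\mathbf x$ has law $\nu$. Draw $\tilde{\mathbf x}$ from the posterior distribution $\nu(\cdot|\Phi)$ and put $k:=\gamma^{-1}\ln(q/\delta)$. By (3), $\Pr\{\mathbf A\mathbf z=\mathbf 0\}\le q^{-M}e^{\delta M}$ if $\|\mathbf z\|>k$. If $\|\mathbf x-\tilde{\mathbf x}\|>k$, one of the following events occurs.

*i*) $\|\mathbf x-\tilde{\mathbf x}\|>k$ and $\nu(\Phi)\ge q^{-M}e^{2\delta M}$. The probability of this is at most
$$q^Me^{-2\delta M}\sum_{\|\mathbf v-\mathbf v'\|>k}\nu(\mathbf v)\nu(\mathbf v')\Pr\{\mathbf A\mathbf v=\mathbf A\mathbf v'\}\le e^{-\delta M}.$$

*ii*) $\nu(\Phi)<e^{-\delta M}\mu(\Phi)$. Summing over the cosets of $\ker\mathbf A$ bounds the probability by $e^{-\delta M}$.

*iii*) $\mu(\Phi)<q^{-M}e^{3\delta M}$. Then $\iota>\bar\iota(\mathbf x)+\delta M$. By (7) and $\nu\le\mu/w$, the probability is at most $q/(w\delta^2M)$.

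Consequently,

$$\Pr\{\|\mathbf x-\tilde{\mathbf x}\|>k\}=O(\delta^3/w). \tag{9}$$

*Second, we find a nearby signal that has almost forgotten the matrix.* Start from $\mathbf x_0:=\mathbf x$ and $\mathbf A^{(1)}:=\mathbf A$, and let $\mathbf A^{(2)},\mathbf A^{(3)},\ldots$ be independent copies of $\mathbf A$. Draw $\mathbf x_t$ from $\nu$ conditioned on $\mathbf x_{t-1}+\ker\mathbf A^{(t)}$. The signals $\mathbf x_t$ form a stationary Markov chain. Posterior resampling is also the tool of the Bayesian proof of the spread lemma [15], and the following use of increments is familiar from the entropy theory of random walks [16].

Let $I_t:=I(\mathbf x_0;\mathbf x_t)$. Then $I_1\le H_\nu\le M\ln q$, and for $t\ge2$,

$$I(\mathbf A;\mathbf x_0,\mathbf x_t)\overset{(a)}{=}I(\mathbf x_0,\mathbf A;\mathbf x_t)-I_t\overset{(b)}{\le}I_{t-1}-I_t.$$

Here (*a*) uses the independence of $\mathbf A$ and $\mathbf x_0$, and (*b*) uses the Markov relation $(\mathbf x_0,\mathbf A)\to\mathbf x_1\to\mathbf x_t$ and stationarity. Put $T:=\lceil\delta^{-2}\rceil$. The right side telescopes, so for some fixed $n\in\{2,\ldots,T+1\}$ the signal $\mathbf x':=\mathbf x_n$ satisfies

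$$I(\mathbf A;\mathbf x,\mathbf x')\le\delta^2M\ln q. \tag{10}$$

Write $Z:=(\mathbf A,\mathbf y)$. By construction, $I(\mathbf x;\mathbf x'|Z)=0$. Let $r:=(T+1)k$, and let $J$ be the indicator of $\|\mathbf x-\mathbf x'\|\le r$. Applying (9) to each step of the chain, and substituting the values of $T$ and $k$, we get

$$\Pr\{J=0\}=O(\delta/w),\qquad \gamma r=O(\delta^{-2}\ln d),\qquad r=O(\delta^3M\ln d). \tag{11}$$

*Third, we choose the center between $\mathbf x$ and $\mathbf x'$.* This is an entropy version of the extraction of a core with a spread remainder in sunflower arguments [17]. Call a function $\mathbf c$ of $(\mathbf x,\mathbf x',\mathbf A)$ *admissible* if $c_j\in\{x_j,x'_j\}$ for every $j$, and $\mathbf c=\mathbf x'$ when $J=0$. Put $\beta:=\ln(ed)$. Among the finitely many admissible functions, choose one that minimizes

$$H(\mathbf c|Z,\mathbf x',J)+\beta\,\mathbb E\big[J\|\mathbf x-\mathbf c\|\big]. \tag{12}$$

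Let $S:=(\mathbf x',J,\mathbf c)$ and $\mathbf u:=J(\mathbf x-\mathbf c)$, so that $\|\mathbf u\|\le r$. We claim that

$$\Pr\{u_j=\alpha\,|\,Z,S\}\le1/d\qquad\text{for all }j\text{ and all }\alpha\ne0. \tag{13}$$

Suppose that, for some $j$ and $\alpha\ne0$, this conditional probability equals $p>1/d$ at a value of $(Z,S)$ that has probability $\pi>0$. On the event that this value occurs and $u_j=\alpha$, replace $c_j$ by $c_j+\alpha=x_j$. The new function is admissible, and it is determined by the old one and the indicator of the event. The first term of (12) therefore increases by at most $\pi H_b(p)\le\pi p\ln(e/p)<\pi p\beta$. The second term decreases by $\pi p\beta$. This contradicts minimality and proves (13).

The choice $\mathbf c=\mathbf x'$ shows that the minimum of (12) is at most $\beta r$. Since $I(\mathbf x;\mathbf x'|Z)=0$, we obtain

$$I(\mathbf x;Z,S)\le H_\nu+\ln2+\beta r=H_\nu+O(\delta M). \tag{14}$$

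Moreover, $(\mathbf x,\mathbf x')$ determines $J$ and leaves at most $2^r$ possibilities for $\mathbf c$. By (10) and (11),

$$I(\mathbf A;\mathbf x,S)\le\delta^2M\ln q+r\ln2=O(\delta^2M). \tag{15}$$

The length $N$ does not appear here, because $\mathbf x'$ supplies the positions in which $\mathbf c$ may differ from $\mathbf x$.

*Fourth, we evaluate the information row by row.* Let $G_i$ consist of $S$, the first $i-1$ rows and the first $i-1$ measurements. Then

$$I(\mathbf x;Z|S)=\sum_{i=1}^MI(\mathbf x;A_i,y_i|G_i)\ge\sum_{i=1}^MH(y_i|A_i,G_i)\overset{(a)}{\ge}\sum_{i=1}^MH(A_i\mathbf u|A_i,G_i), \tag{16}$$

where (*a*) holds because $A_i\mathbf u=J(y_i-A_i\mathbf c)$.

We need a standard continuity bound. Suppose that $X,X'$ take values in $\mathbb F_q$, and that the laws of $(X,Y)$ and $(X',Y')$ have total variation distance $\tau$. Then

$$|H(X|Y)-H(X'|Y')|\le\omega(\tau):=\tau\ln(eq/\tau). \tag{17}$$

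To see this, couple the pairs so that they differ with probability $\tau$, and let $E$ indicate that they differ. Both entropies lie between $(1-\tau)H(X|Y,E=0)$ and this number plus $H_b(\tau)+\tau\ln q$. Note that $\omega$ is increasing and concave on $[0,1]$.

Let $\mathbf a$ be a new row from (2), independent of everything else. Let $\tau_i$ be the total variation distance between $(A_i,\mathbf u,G_i)$ and $(\mathbf a,\mathbf u,G_i)$. The pair $(\mathbf u,G_i)$ is a function of $(\mathbf x,S,A_1,\ldots,A_{i-1})$. Pinsker's inequality and the independence of the rows therefore give

$$2\sum_i\tau_i^2\le\sum_iI(A_i;\mathbf u,G_i)\le\sum_iI(A_i;\mathbf x,S|A_1,\ldots,A_{i-1})=I(\mathbf A;\mathbf x,S).$$

By (15), the average of the $\tau_i$ is $O(\delta)$. From (16), (17) and the concavity of $\omega$,

$$I(\mathbf x;Z|S)\ge\sum_{i=1}^MH(\mathbf a\mathbf u|\mathbf a,G_i)-O(\delta M\ln d). \tag{18}$$

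It remains to remove the conditioning on $\mathbf a$. Fix a value of $G_i$, and let $\mathbf u,\mathbf u'$ be independent samples from the conditional law of $\mathbf u$. Since $G_i$ is a function of $(Z,S)$, the bound (13) also holds for this law. The expected size of the intersection of the two supports is thus $\sum_j\Pr\{u_j\ne0\}^2\le qr/d$. For a nontrivial character $\chi$, put $f_\chi(\mathbf a):=\mathbb E_{\mathbf u}\chi(\mathbf a\mathbf u)$. By (3), $1-\rho\le2\gamma$ and (11),

$$\begin{aligned}\operatorname{Var}_{\mathbf a}f_\chi&=\mathbb E\big[\rho^{\|\mathbf u-\mathbf u'\|}-\rho^{\|\mathbf u\|+\|\mathbf u'\|}\big]\\&\le(1-\rho)\,\mathbb E\big[\|\mathbf u\|+\|\mathbf u'\|-\|\mathbf u-\mathbf u'\|\big]\le\frac{4q\gamma r}{d}=O(\delta^2).\end{aligned}$$

By Parseval's identity and the Cauchy–Schwarz inequality, the law of $(\mathbf a\mathbf u,\mathbf a)$ is within total variation distance $\frac12(\sum_\chi\operatorname{Var}_{\mathbf a}f_\chi)^{1/2}=O(\delta)$ of the product of its marginals. We apply (17) again and average over $G_i$:

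$$H(\mathbf a\mathbf u|\mathbf a,G_i)+O(\delta\ln d)\ge H(\mathbf a\mathbf u|G_i)\ge H(\mathbf a\mathbf u|\mathbf u,G_i)=\mathbb E\psi(\|\mathbf u\|). \tag{19}$$

Finally, we use the joint law of $(\mathbf x,\mathbf c)$ in (5):

$$\begin{aligned}F_M(\nu)&\le I(\mathbf x;S)+M\,\mathbb E\psi(\|\mathbf u\|)+M\ln q\,\Pr\{J=0\}\\&\overset{(a)}{\le}I(\mathbf x;S)+I(\mathbf x;Z|S)+O(\delta M\ln d+\delta M/w)\\&\overset{(b)}{\le}H_\nu+O(\delta M\ln d+\delta M/w),\end{aligned}$$

where (*a*) is from (11), (18) and (19), and (*b*) is from (14). The factor $1/w$ cancels in (8). Together with (6), this proves our main result.

**Proposition 1** (*Information Formula*). There is a constant $C_q$, depending only on $q$, such that for all $N$, $M$ and $\gamma$ with $d=\gamma M\ge2$, and for every distribution $\mu$ on $\mathbb F_q^N$,

$$\big|I(\mathbf x;\mathbf A,\mathbf y)-F_M(\mu)\big|=\big|H(\mathbf x|\mathbf A,\mathbf y)-\Delta_M(\mu)\big|\le C_qM\,\frac{\ln d}{d^{1/5}}. \tag{20}$$

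## IV. Exact Recovery from Sparse Random Measurements

In this section, $N\to\infty$, all parameters other than $q$ may depend on $N$, and $\varepsilon\in(0,1)$ is fixed. We write $\ell:=\log_2|\mathcal L|$. Fano's inequality gives $H(\mathbf x|\mathbf A,\mathbf y)\le P_e\ln|\mathcal L|+\ln2$, so (20) has the following immediate consequence.

**Proposition 2** (*Necessary Condition*). Let $d\to\infty$ and $\ell=O(M)$. If $P_e(M)\to0$, then $\Delta_M(\mu)=o(M)$.

Next, we show that the same condition is sufficient, provided that

$$d\ge\ln\ell\qquad\text{and}\qquad\ln N=O(d). \tag{21}$$

Both requirements hold for every source if $d\ge\ln(N\log_2q)$, which is about the column weight at which zero columns disappear.

Assume (21) and $\Delta_M=o(M)$. Extend $\mathbf A$ to a matrix $\mathbf A'$ from (2) with $M':=\lceil(1+\varepsilon)M\rceil$ rows. Draw $\tilde{\mathbf x}$ from the posterior distribution given $(\mathbf A',\mathbf A'\mathbf x)$. Then $P_e(M')\le\Pr\{\tilde{\mathbf x}\ne\mathbf x\}$. We divide the errors according to whether their weight exceeds $\xi/\gamma$, where $\xi>0$ is a small constant chosen below.

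For errors of large weight, let $Q$ be the posterior distribution given only $(\mathbf A,\mathbf y)$. Proposition 1 gives $\mathbb E[-\ln Q(\mathbf x)]=o(M)$. By (4), each additional row detects a difference of weight greater than $\xi/\gamma$ with probability at least $p:=\theta(1-e^{-\xi})$. A candidate $\mathbf v$ that survives these rows has final posterior probability at most $Q(\mathbf v)/Q(\mathbf x)$. Hence

$$\Pr\{\|\mathbf x-\tilde{\mathbf x}\|>\xi/\gamma\}\le\Pr\{Q(\mathbf x)<e^{-p\varepsilon M/2}\}+e^{p\varepsilon M/2}(1-p)^{\varepsilon M}\to0, \tag{22}$$

where the first term vanishes by Markov's inequality.

For errors of small weight, we locate half of the error positions in a short list. A counting form of this effect appears in the isoperimetric bounds of [18], which are used in [8]. Order the coordinates uniformly at random. Call $j$ *minor* for $\mathbf v\in\mathcal L$ if, among the members of $\mathcal L$ that agree with $\mathbf v$ on all earlier coordinates, at most half agree with it at $j$. Each $\mathbf v$ has at most $\ell$ minor coordinates. Thus the set

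$$W_h(\mathbf v):=\{j:\Pr\{j\text{ is minor for }\mathbf v\}\ge1/(2h)\}$$

has at most $2h\ell$ elements. If $\mathbf v,\mathbf v'\in\mathcal L$ differ in $h$ coordinates, each of these is the first one with probability $1/h$, and the first one is minor for $\mathbf v$ or for $\mathbf v'$. Therefore

$$\operatorname{supp}(\mathbf v-\mathbf v')\subseteq W_h(\mathbf v)\cup W_h(\mathbf v').$$

Let $\mathcal E$ be the event that some $\mathbf z\in\ker\mathbf A'$ has weight $h\in[1,\xi/\gamma]$ and has at least half of its support in $W_h(\mathbf x)$. Since $(\mathbf x,\tilde{\mathbf x})$ is exchangeable,

$$\Pr\{0<\|\mathbf x-\tilde{\mathbf x}\|\le\xi/\gamma\}\le2\Pr\{\mathcal E\}. \tag{23}$$

Fix $\mathbf x$. For a fixed vector $\mathbf z_1$ of weight $g\le\xi/\gamma$, the weight of $\mathbf A'\mathbf z_1$ is binomial, with mean at least $(1+\varepsilon)(1-\xi)dg$ by (4). The Chernoff bound gives

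$$\Pr\{\|\mathbf A'\mathbf z_1\|\le bdg\}\le\exp\big(dg\,[sb-(1+\varepsilon)(1-\xi)(1-e^{-s})]\big)\le e^{-(1+\varepsilon/2)dg}.$$

For the last inequality we take $s$ large and then $b>0$ small, both depending only on $\varepsilon$. It then holds for all sufficiently small $\xi$. For $g\le h\le2g$, at most $(4eq\ell)^g$ vectors of weight $g$ are supported in $W_h(\mathbf x)$. Since $\ell\le e^d$, the probability that any of these vectors, for any such $g$ and $h$, has $\|\mathbf A'\mathbf z_1\|\le bdg$ is at most

$$\sum_{g\ge1}(g+1)\big(4eq\,e^{-\varepsilon d/2}\big)^g\to0.$$

Now write a candidate $\mathbf z$ for $\mathcal E$ as $\mathbf z_1+\mathbf z_2$, where $\mathbf z_1$ is its restriction to $W_h(\mathbf x)$. The vectors $\mathbf A'\mathbf z_1$ and $\mathbf A'\mathbf z_2$ are independent, because they involve disjoint columns. The entries of the second are independent, and each is nonzero with probability at most $\xi$. It therefore cancels a given vector of weight greater than $bdh/2$ with probability at most $\xi^{bdh/2}$. It follows that

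$$\Pr\{\mathcal E\}\le o(1)+\sum_{h\ge1}\big(qN\xi^{bd/2}\big)^h.$$

Since $\ln N=O(d)$, this tends to zero for a small enough constant $\xi$. With (22) and (23), we have proved the following.

**Proposition 3** (*Sufficient Condition*). If (21) holds and $\Delta_M(\mu)=o(M)$, then $P_e(\lceil(1+\varepsilon)M\rceil)\to0$.

We now make the condition explicit. Define the list sizes of $\mathcal L$ and the associated number of measurements by

$$V(h):=\max_{\mathbf c\in\mathbb F_q^N}|\mathcal L\cap(\mathbf c+\mathcal B_h)|,\qquad M^*(\mathcal L):=\max_{1\le h\le N}\frac{\ln V(h)}{\psi(h)}. \tag{24}$$

For any center, conditioning on $\min\{D,M\}$ as in (6) gives

$$H(\mathbf x|\mathbf c)\le\ln(M+1)+\mathbb E[\ln V(D);\,D<M]+\Pr\{D\ge M\}\ln V(N).$$

By (4), $\psi(N)-\psi(D)\le qe^{-2d}$ when $D\ge M$. Hence, for every $\mu$ on $\mathcal L$,

$$\Delta_M(\mu)\le\max_{0\le h\le N}\{\ln V(h)-M\psi(h)\}+\ln(M+1)+qMe^{-2d}. \tag{25}$$

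The maximum is zero for $M\ge M^*$, so Proposition 3 applies.

In the other direction, suppose that a signal is uniform on $V$ points within distance $h$ of a known vector. Each measurement then has entropy at most $\psi(h)$, and Fano's inequality gives

$$P_e(M)\ge1-\frac{M\psi(h)+\ln2}{\ln V}. \tag{26}$$

Call $\mathcal L$ *homogeneous* if the group of Hamming isometries that preserve it acts transitively on it. Examples are linear codes, the labeled copies of a fixed graph, and the orbit of any vector under a group of coordinate permutations. For such a set, take $h$ and a ball attaining the maxima in (24). Choose a uniform point of $\mathcal L$ in this ball and apply a uniform element of the group. The result is uniform on $\mathcal L$. Revealing the group element can only help the decoder, so (26) holds with $V=V(h)$. Also, $\ln V(h)\ge M^*\psi(1)\ge\gamma M^*\ln2$, by the concavity of $H_q$.

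**Proposition 4** (*Explicit Threshold*). Suppose that (21) holds with $d=\gamma M^*(\mathcal L)$. If $M\ge(1+\varepsilon)M^*$, then $P_e(M)\to0$ for every distribution on $\mathcal L$. If $\mathcal L$ is homogeneous, $\mu$ is uniform and $M\le(1-\varepsilon)M^*$, then $P_e(M)\ge\varepsilon-o(1)$.

Finally, we compare all signal sets of a given size. Let $N^a\le K=o(N)$ for a constant $a>0$, and put

$$M_K:=\max\Big\{\frac{\ln|\mathcal B_K|}{\psi(K)},\ \frac{\ln K}{\gamma}\Big\}. \tag{27}$$

Suppose that $|\mathcal L|\le|\mathcal B_K|$, and take $M=\lceil(1+\varepsilon/3)M_K\rceil$. Since $\ell\le K\log_2(eqN)$, condition (21) holds for large $N$. For $h\ge K$, we have $\ln V(h)\le\ln|\mathcal B_K|\le M\psi(h)$. For $1\le h<K$, concavity gives $M\psi(h)\ge(h/K)M\psi(K)\ge h\ln(N/K)$, so that

$$\ln V(h)-M\psi(h)\le h\ln\frac{eqN}{h}-h\ln\frac NK=h\ln\frac{eqK}{h}\le K\ln(eq).$$

This is $o(M)$, because $M\ge K\log_q(N/K)$. By (25), Proposition 3 applies, and we use it with $\varepsilon/3$ in place of $\varepsilon$.

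Conversely, let $\mathbf x$ be uniform on $\mathcal B_K$ and let $M\le(1-\varepsilon)M_K$. If the first term in (27) is the larger, (26) gives $P_e\ge\varepsilon-o(1)$. If the second is the larger, then $\gamma\to0$, and each column is zero with probability $(1-\gamma)^M\ge K^{-1+\varepsilon/2}$ for large $N$. With probability tending to one, $\mathbf x$ has at least $K/2$ nonzero entries and one of them meets a zero column. Deleting that entry gives another member of $\mathcal B_K$ with the same measurements, so $P_e\ge1/2-o(1)$.

**Proposition 5** (*Sparse Signals Are the Hardest*). Let $N^a\le K=o(N)$, and let $\gamma\in(0,\theta]$ be arbitrary. If $M\ge(1+\varepsilon)M_K$, then $P_e(M)\to0$ for every source that takes at most $|\mathcal B_K|$ values. If $M\le(1-\varepsilon)M_K$, then $P_e(M)$ is bounded away from zero for the uniform source on $\mathcal B_K$.

## V. Discussions

The observation of [3] about ultra-sparse signals extends to every signal model. Suppose that $|\mathcal L|\le q^M$, so that about $M$ dense measurements suffice. Suppose also that $M$ sparse measurements, with $d\to\infty$, leave an entropy of at least $2\varepsilon M$. By (20) and (25), some radius $h$ satisfies $\ln V(h)\ge M\psi(h)+\varepsilon M$. Since $V(h)\le q^M$, (4) forces

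$$h\le\frac{\ln(q/\varepsilon)}{2\gamma}.$$

Thus $\mathcal L$ contains a translate of a set of signals so sparse that a row meets, on average, only a bounded number of their nonzero entries. By (26), this subset is already too large to be recovered. No other structure can cause a first-order loss.

The threshold is governed by the occupancy of balls, whereas the union bound of [3] uses pairwise distances. The difference is visible at first order. For $\mathcal B_K$, that bound is at least $(|\mathcal B_K|-1)(1-p_{2K})^M$, so it credits a measurement with at most $-\ln(1-p_{2K})$ nats. For $q=2$, $\gamma K=1/2$ and large $K$, this is about $0.566$, while $\psi(K)$ is about $0.624$.

As an example with a nontrivial center, consider sensors that observe a common dense pattern plus sparse deviations. Let $\mathbf x$ be uniform on $\mathcal L=\mathcal C+\mathcal B_K$, with $K$ as in Proposition 5 and $\gamma K$ a positive constant. Suppose that $\mathcal C$ has minimum distance greater than $2K+2h_0$, where $h_0/K\to\infty$. A ball of radius at most $h_0$ meets at most one of the translates of $\mathcal B_K$, and $\psi(h)=\ln q-o(1)$ for $h>h_0$. The derivation of Proposition 5 then shows that $(1+\varepsilon)\max\{M_K,\log_q|\mathcal L|\}$ measurements suffice. Both terms are necessary, the first by revealing the pattern and the second by counting. Hence a pattern carrying up to $M_K\ln q-\ln|\mathcal B_K|$ nats is recovered at no first-order cost.

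The condition $d\to\infty$ is needed for an error of $o(M)$ in (20). Let $\mathbf x$ be uniform on $\mathbb F_q^N$, let $M=2N$, and fix $d\ge2$. The zero columns alone give $H(\mathbf x|\mathbf A,\mathbf y)\ge(e^{-d}-o(1))N\ln q$. On the other hand, (4) gives $p_h\ge\frac12\min\{h/N,\theta\}$, so concavity yields $M\psi(h)\ge NH_q(\min\{h/N,\theta\})\ge\ln|\mathcal B_h|$. Conditioning on $D$ in (5) then shows that $\Delta_M\le\ln(N+1)$.

We have not optimized the exponent $1/5$ in (20), and we have not treated fields that grow with $N$. Like the $L_0$ analysis of [3], the recovery results concern an ideal decoder and make no claim about running time.

## VI. Conclusions

In this work, we studied sparse random sampling of an arbitrary source over a finite field. We showed that the information in the measurements is given by a rate–distortion formula whenever the mean column weight diverges. For logarithmic column weights, we obtained matching conditions for exact recovery, and for homogeneous signal sets we expressed the threshold through list sizes. Sparse sampling falls behind dense sampling at first order only on translates of ultra-sparse sets, and in the range of Proposition 5 no signal set of the same size needs asymptotically more measurements than the $K$-sparse signals.
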